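# The Communication Cost of Hessian Estimation in Distributed Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Wald intervals in distributed quantile regression require the $p\times p$ Hessian of the population loss. To avoid transmitting matrices, Tan, Battey and Zhou (2022) estimate it on one machine, with operator-norm error of about $(p/n)^{1/3}$. We determine the minimax error for every budget of at least $p$ bits. There are $m$ machines with $n\gtrsim p+\log(nm)$ observations each. Conditional densities are Lipschitz, covariates are sub-Gaussian with a polynomially bounded spectrum, and the regression coefficient is known or accurately estimated from separate data. All rates below are up to logarithmic factors.

With $Mp$ bits in total, the error is $(p/n)^{1/3}M^{-1/6}$ for $1\le M\le\min\{p,n/p,m^2\}$, so it falls well before a single matrix could be sent. When $n\ge p^2$ and $\sqrt p\le m\le n^2/\sqrt p$, the accuracy of the pooled sample costs $p^{3/2}$ bits per machine, and $\sqrt p$ rounds of vector messages are necessary and sufficient. This saving requires interaction: if $m$ exceeds $p$ by a polylogarithmic factor and $m\le(n/p)^2$, one-round protocols need $p^2$ bits per machine.

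## 1. Introduction

The sampling variance of a quantile regression estimator depends on the conditional density of the response at the fitted quantile. This density enters through the Hessian $H=\mathbb E\{f_{\varepsilon|x}(0)xx^{\mathsf T}\}$. With $\Sigma=\mathbb E(xx^{\mathsf T})$, the standard errors of all linear contrasts are determined by the sandwich $H^{-1}\Sigma H^{-1}$. When the data are in one place, $H$ is usually estimated by the kernel method of Powell (1991).

Suppose instead that $N=nm$ observations are divided among $m$ machines. Tan, Battey and Zhou (2022), henceforth TBZ, showed that a few exchanges of $p$-dimensional vectors recover the regression coefficient at the pooled rate. For inference, their Section 2.3.1 weighs two options. Averaging the local kernel matrices costs $p^2$ numbers per machine. Using only the master's matrix costs nothing, but the resulting error bound, $(p\log n/n)^{1/3}$, does not improve as machines are added. They choose the second option. We ask how much accuracy an intermediate amount of communication can buy.

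For a second-moment matrix, almost nothing is gained until $p^2$ bits have been sent. The quantile Hessian behaves differently, because it combines two unknowns. The covariate distribution has many degrees of freedom, but every observation is informative about it. The density weights are visible only through observations near the quantile, but their effect on $H$ has a much shorter description. The master can therefore keep its own covariates and use the network to learn how to weight them.

We turn this idea into a protocol and prove a matching lower bound for arbitrary interactive protocols. The resulting trade-off between bits and accuracy contains a sixth-root regime and a threshold of $p^{3/2}$ bits per machine. We also show that one round of communication cannot in general reach this threshold. The results are in Section 2 and the proofs are in the appendices.

**Notation.** We write $\|\cdot\|_2$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Put $\|v\|_\Sigma=\|\Sigma^{1/2}v\|_2$ and $\|A\|_\Omega=\|\Sigma^{-1/2}A\Sigma^{-1/2}\|_2$. Constants $c,C>0$, and those implicit in $\lesssim$, depend only on the fixed model constants below. Let $L=\log N$. The symbol $\tilde O(a)$ denotes a quantity at most $CL^Ca$. "With high probability" means with probability at least $1-N^{-C}$, for as large a constant $C$ as we need.

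## 2. Distributed Estimation of the Hessian

### 2.1 Model and protocols

Machine $j$ holds a sample $\mathcal D_j$ of size $n$. Machine 1 is the master and the others are workers. The observations are independent copies of $(y,x)$, where
$$y=x^{\mathsf T}\beta^*+\varepsilon,\qquad \mathbb P(\varepsilon\le0\mid x)=\tau,\qquad x_1\equiv1.$$
Let $\mathcal P$ be the class of distributions satisfying the following conditions.

**(C1)** Almost surely, $f_{\varepsilon|x}$ is $l_0$-Lipschitz and $0<\underline f\le f_{\varepsilon|x}(0)\le\bar f$.

**(C2)** $\mathbb P(|v^{\mathsf T}\Sigma^{-1/2}x|\ge\upsilon t)\le2e^{-t^2/2}$ for all unit vectors $v$ and $t\ge0$. The eigenvalues of $\Sigma$ lie in $[1/N,N]$.

These are the distributional conditions of TBZ, except for the eigenvalue range, which we need to count bits. We take the constants to be nondegenerate: $\upsilon\ge1$, and some fixed density $f_0$ has $\tau$-quantile zero, $\underline f<f_0(0)<\bar f$, and Lipschitz constant below $l_0$. **Throughout, $p\ge3$, $M\ge1$ and $n\ge C_0(p+\log N)$ for a large constant $C_0$.**

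In a *protocol*, machines write bits on a shared blackboard. The bits already written and a shared random seed determine who writes next and when to stop. Each bit depends on these and on the writer's sample. The master computes $\hat H$ from the transcript $\Pi$, the seed and $\mathcal D_1$. Define
$$\mathcal R(M)=\inf\ \sup_{P\in\mathcal P}\mathbb E\|\hat H-H\|_\Omega ,$$
where the infimum is over protocols that know $\beta^*$ and use at most $Mp$ bits in total. Thus $M$ is the budget measured in vectors. Remark 6 treats unknown $\beta^*$.

Our upper bounds use only messages between the master and individual workers, and count both directions. In a *vector round*, each worker receives and returns at most $p$ bits. In a *one-round protocol*, each worker sends one message of prescribed length, depending only on its sample and the seed.

### 2.2 Lower bounds

Put $\rho(M)=\rho_1+\rho_2+\rho_3$, where
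$$\rho_1=\Big\{\frac{p}{n\min(m,Mp)}\Big\}^{1/3},$$
$$\rho_2=\min\Big\{\Big(\frac pn\Big)^{1/3}M^{-1/6},\ \frac{p^{1/2}}{(nM)^{1/3}},\ \Big(\frac pM\Big)^{1/2}\Big\},\qquad 
\rho_3=\min\Big\{\sqrt{\frac pn},\ \frac{p}{\sqrt{nM}}\Big\}.$$

**Theorem 1.** *Every protocol using at most $Mp$ bits satisfies*
$$\sup_{P\in\mathcal P}\mathbb E\min\{1,\|\hat H-H\|_\Omega\}\ge c\rho(M).$$

The term $\rho_1$ is the statistical error based on all the machines that could speak. The term $\rho_3$ is the cost of an unknown covariate distribution, and it already arises when $H=f_0(0)\Sigma$. The term $\rho_2$ comes from heteroscedasticity and persists when the covariate distribution is known. Taking $M=1$ shows that the bound of TBZ is optimal, up to its logarithm, among estimators that use only the master's sample.

Write $\eta_N=(p/N)^{1/3}$ for the pooled rate. Without interaction there is a stronger obstruction.

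**Theorem 2.** *Let $K\ge1$. Suppose that $m\ge CK^8p$ and $M\le cK^{-4}m\min\{p,n\eta_N\}$. Then every one-round protocol using at most $Mp$ bits satisfies*
$$\sup_{P\in\mathcal P}\mathbb E\|\hat H-H\|_\Omega\ge cK\eta_N .$$

### 2.3 A matching protocol

Let $q\le m$ machines take part, including the master, and set $\eta=\{p/(nq)\}^{1/3}$. The master spends half of its sample on an approximate whitening matrix $W$. Thereafter each machine uses $\lfloor n/2\rfloor$ fresh observations. Write $z=Wx$. Workers never need $W$: to multiply a worker's whitened matrix by $v$, the master sends $W^{\mathsf T}v$ and multiplies the reply by $W$.

Fix a vector $\beta$ known to all machines. Put $e=y-x^{\mathsf T}\beta$ and $K_b(e)=\mathbf 1(|e|\le b)/(2b)$. Let $G$ range over the powers of two in $[1,1/\eta]$. For each $G$ define a *layer* by
$$b=\eta G,\qquad \xi=K_b(e)-K_{2b}(e),$$
except that $\xi=K_b(e)$ for the largest $G$. The layers sum to $K_\eta(e)$. Let
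$$w^*(x)=\mathbb E(\xi\mid x),\qquad \Delta=\mathbb E(\xi zz^{\mathsf T})=\mathbb E\{w^*(x)zz^{\mathsf T}\}.$$
An $l_0$-Lipschitz density is bounded by $\sqrt{l_0}$, and $b>1/2$ in the last layer. Hence (C1) gives
$$|\xi|\le1/b,\qquad \mathbb P(\xi\ne0\mid x)\le C_1b,\qquad |w^*(x)|\le C_1b. \tag{1}$$

A fraction $1/G$ of the participating data estimates $\Delta$ to accuracy $\tilde O(\eta)$. So $G$ disjoint groups of machines each hold an adequate estimate, and they can share the work of conveying it.

> **Algorithm 1.** For each layer with $G\ge q$, the master estimates $\Delta$ by its own sample average. For every other layer, form $G$ groups of $\lfloor q/G\rfloor$ machines, and let $\hat\Delta_\gamma$ be the average of $\xi zz^{\mathsf T}$ in group $\gamma$. Use the method with the smallest nominal load.
>
> **(a) Raw points, load $n\eta$.** Select a fraction $1/G$ of the observations, spread evenly over the $q$ machines. Send those with $\xi\ne0$ to the master, which forms the sample average.
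>
> **(b) Columns, load $p/G$.** Divide the $p$ columns evenly among the groups. Obtain each column from the corresponding $\hat\Delta_\gamma$, and symmetrize.
>
> **(c) Reweighting, load $G$.** Fit weights on a reference sample by Algorithm 2 of Appendix A.
>
> Add the layer estimates to get $\hat H_z$, and return $\hat H=W^{-1}\hat H_zW^{-\mathsf T}$.

**Theorem 3.** *Let $1\le q\le m$ and $k=\min\{q,\sqrt p,n\eta\}$. For every $P\in\mathcal P$ and fixed $\beta$, Algorithm 1, with the rounding and truncation of Section B.4, satisfies*
$$\mathbb E\|\hat H-H\|_\Omega\le\tilde O(\eta)+C\|\beta-\beta^*\|_\Sigma$$
*and uses $\tilde O\{q+pqk+p^2q\eta\,\mathbf 1(q\eta>1)\}$ bits. If $n\ge p^2$, it can be run in $\tilde O(1+k)$ vector rounds.*

The factor $\sqrt p$ comes from $\min(G,p/G)\le\sqrt p$. A narrow layer has small weights, which take few steps to learn. A wide layer is known to many groups, each of which supplies few columns. Choosing $q$ to fit the budget gives the whole trade-off.

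**Theorem 4.** *For every $M\ge1$,*
$$c\rho(M)\le\mathcal R(M)\le\tilde O\{\rho(M)\}.$$
*The same bounds hold for estimating $V=H^{-1}\Sigma H^{-1}$ under the loss $\min\{1,\sup_{a\ne0}|a^{\mathsf T}\hat Va/a^{\mathsf T}Va-1|\}$.*

For $M\le\min\{p,n/p,m^2\}$ we have $\rho(M)\asymp(p/n)^{1/3}M^{-1/6}$. In particular, if $m\le\min\{p,n/p\}$, an average of one vector per machine yields the geometric mean of the local and pooled rates, up to logarithms.

**Corollary 5.** *Suppose $n\ge p^2$ and $m\le n^2p$, and let*
$$k^*=\min\{m,\ \sqrt p,\ (n^2p/m)^{1/3}\}.$$
*Risk $\tilde O(\eta_N)$ is attainable in $\tilde O(k^*)$ vector rounds. Conversely, $\mathcal R(M)\le K\eta_N$ with $K\ge1$ implies $M\ge cK^{-6}mk^*$.*

Since $T$ vector rounds use at most $2mTp$ bits, this determines both the bits and the vector rounds needed for pooled accuracy, up to logarithms. For $\sqrt p\le m\le n^2/\sqrt p$ the cost is $p^{3/2}$ bits per machine. For $CK^8p\le m\le(n/p)^2$, Theorem 2 shows that a one-round protocol with risk below $cK\eta_N$ needs $cp^2/K^4$ bits per machine on average.

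**Remark 6.** If $\beta^*$ is unknown, compute a pilot from half of each sample and apply Theorem 3 conditionally to the other half. With probability $1-C/n$, the estimator of TBZ has error $\tilde O(\sqrt{p/N})$ after $O(\log m)$ exchanges of real vectors. On that event the additional term in Theorem 3 is $\tilde O(\eta_N)$.

**Remark 7.** Our losses are uniform over contrasts, as is the bound of TBZ. The lower bounds do not say that a valid interval for one prespecified contrast needs this much communication. We have not optimized the logarithmic factors.

### 2.4 Comparison with prior work

Chen, Liu and Zhang (2019) aggregate full $p\times p$ matrices. TBZ and the distributed bootstrap of Yu, Chao and Cheng (2020) use the master's Hessian. Chen, Liu and Zhang (2022) estimate the product of the inverse Hessian with a given vector. Chang et al. (2026) shorten the messages needed for point estimation under sparsity. To our knowledge, the minimax error for $H$ under a bit budget has not previously been determined.

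Communication lower bounds for estimation were developed by Zhang et al. (2013) and Braverman et al. (2016), among others. We use the Fisher information method of Barnes, Han and Özgür (2020), in the mutual information form of Barnes and Özgür (2021). The terms $\rho_1$ and $\rho_3$ come from standard types of construction. The new part of Theorem 1 is $\rho_2$, for which the rank of the perturbation is tied to its bandwidth. The covariance bounds of Tan and Han (2026) concern a different model, in which features are divided among machines.

The protocol also builds on earlier ideas. The layers follow the multilevel principle of Giles (2008). Islamov, Qian and Richtárik (2021) learn the weights of a Hessian on the workers' covariates, whereas our weights sit on a separate reference sample. Fitting a bounded function against a family of tests is the idea behind multiaccuracy (Hébert-Johnson et al., 2018). Algorithm 2 combines spectral smoothing (Nesterov, 2007), accelerated stochastic approximation (Lan, 2012) and trace estimation (Hutchinson, 1990). Amsel et al. (2025) study a related problem: learning a structured matrix in Frobenius norm from matrix–vector products.

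## Appendix A. The Reweighting Algorithm

Fix a layer. The *reference sample* consists of the observations on the first $\lceil pG^2/n\rceil$ machines. These machines participate, because $pG^2/n\le p/(n\eta^2)=q\eta\le q$. The sample has size $n'\gtrsim pG^2$.

Equip $\mathbb R^{n'}$ with the inner product $\langle w,w'\rangle=n'^{-1}\sum_iw_iw_i'$ and its norm $\|\cdot\|$. Define
$$\mathcal W=[-C_1b,C_1b]^{n'},\qquad \mathcal A(w)=\frac1{n'}\sum_iw_iz_iz_i^{\mathsf T}.$$
Each weight is stored with its observation. Let $\lambda=C_2L$ for a large constant $C_2$. For unit vectors $v,v'$, let $\phi(v,v')\in\mathbb R^{n'}$ have entries $(v^{\mathsf T}z_i)(v'^{\mathsf T}z_i)$, clipped to $[-\lambda,\lambda]$.

Put $\nu=\lceil\log_2(p+1)\rceil$ and $\kappa=2\nu$. For symmetric $D$, let
$$\Phi(D)=(\eta^\kappa+\operatorname{tr}D^\kappa)^{1/\kappa}.$$
This is the Schatten-$\kappa$ norm of $\operatorname{diag}(D,\eta)$. It is convex, and $\|D\|_2\le\Phi(D)\le2\max(\eta,\|D\|_2)$. The algorithm approximately minimizes
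$$F(w)=\frac1G\sum_{\gamma=1}^G\Phi\{\mathcal A(w)-\hat\Delta_\gamma\},\qquad w\in\mathcal W .$$

Set $\Lambda=8\kappa\lambda^2/\eta$ and $\alpha_0=1$, and define $\alpha_t>0$ by $(1-\alpha_t)/\alpha_t^2=1/\alpha_{t-1}^2$. Successive values of $1/\alpha_t$ differ by between $1/2$ and $1$, so $1/(t+1)\le\alpha_t\le2/(t+2)$.

> **Algorithm 2.** Start from $w_0=\bar w_0=0$. For $t=0,\dots,G-1$:
>
> 1. Set $\tilde w_t=(1-\alpha_t)\bar w_t+\alpha_tw_t$.
> 2. Independently for each $\gamma$, apply the procedure of Lemma 10 to $D_\gamma=\mathcal A(\tilde w_t)-\hat\Delta_\gamma$, obtaining $(\zeta_\gamma,v_\gamma,v_\gamma')$.
> 3. Set $h_t=G^{-1}\sum_\gamma\zeta_\gamma\phi(v_\gamma,v_\gamma')$.
> 4. Let $w_{t+1}$ be $w_t-h_t/(2\alpha_t\Lambda)$ clipped to $\mathcal W$, and set $\bar w_{t+1}=(1-\alpha_t)\bar w_t+\alpha_tw_{t+1}$.
>
> Return $\mathcal A(\bar w_G)$.

## Appendix B. Proof of Main Results

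### B.1 Supporting lemmas

We use three published results.

**(F1)** (van Trees inequality; Gill and Levit, 1995.) Let $A\in[-a,a]^{r\times d}$ have independent entries with density $a^{-1}\cos^2\{\pi t/(2a)\}$. Let $Y$ follow a regular model with Fisher information $I_Y(A)$, and let $T$ be a continuously differentiable map into $\mathbb R^{r\times d}$. Every estimator satisfies
$$\mathbb E\|\hat T(Y)-T(A)\|_F^2\ge\frac{(\mathbb E\operatorname{div}T)^2}{\mathbb E\operatorname{tr}I_Y(A)+rd\pi^2/a^2}.$$

**(F2)** (Ball, Carlen and Lieb, 1994.) For $\kappa\ge2$, the Schatten norm satisfies
$$\|X+E\|_{S_\kappa}^2+\|X-E\|_{S_\kappa}^2\le2\|X\|_{S_\kappa}^2+2(\kappa-1)\|E\|_{S_\kappa}^2 .$$

**(F3)** (Tropp, 2015, Theorem 5.1.1.) Independent positive semidefinite $p\times p$ matrices with $\|X_\gamma\|_2\le R$ satisfy $\mathbb E\|\sum X_\gamma\|_2\le2\|\sum\mathbb EX_\gamma\|_2+R\log p$.

For the lower bounds, let $r_0=\lfloor(p-1)/2\rfloor$, $1\le r\le r_0$ and $d=p-1-r\ge p/3$. Let $u$ be uniform on $\{\pm1\}^r$, and let $g\sim N(0,I_d)$ be independent of $u$. The following lemmas are proved in Appendix C.

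**Lemma 8.** *Suppose each observation determines a tuple $(u,g,\chi,\omega)$. Assume that $\chi$ is Bernoulli with mean at most $Cb$ and independent of $(u,g)$, that $|\omega|\le C\chi$, and that $\mathbb E(\omega g\mid u,\chi)=0$. Let $S_j=\sum\omega_iu_ig_i^{\mathsf T}$, summed over machine $j$. Then $\mathbb E\|S_j\|_F^2\lesssim nbrd$, and every deterministic protocol with at most $Mp$ bits satisfies*
$$\sum_j\mathbb E\|\mathbb E(S_j\mid\Pi)\|_F^2\lesssim\min\{nbrd\min(m,Mp),\ (nb+p)Mp\}.$$

**Lemma 9.** *Fix $W$ with $I/4\preceq W\Sigma W^{\mathsf T}\preceq4I$, a layer satisfying (1), and $n'\le N$ observations. With high probability, the following hold.*

*(i) If $n'\gtrsim nq/G$, then $\|n'^{-1}\sum\xi_iz_iz_i^{\mathsf T}-\Delta\|_2\lesssim L\eta$.*

*(ii) If $n'\gtrsim pG^2$, then $\|n'^{-1}\sum w^*(x_i)z_iz_i^{\mathsf T}-\Delta\|_2\lesssim L\eta$ and*
$$\sup_{\|v\|_2=1}\frac1{n'}\sum_i\{(v^{\mathsf T}z_i)^2-\lambda\}_+\lesssim L/G .$$

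**Lemma 10.** *There is a procedure that applies a symmetric matrix $D$ at most $\nu$ times to each of $O(L)$ random sign vectors, and returns a scalar $\zeta$ and unit vectors $v,v'$. With high probability its output equals that of an idealized procedure for which*
$$\mathbb E(\zeta vv'^{\mathsf T})=(1+\theta)\nabla\Phi(D),\qquad|\theta|\le1/N,\qquad\mathbb E\zeta^2\le C.$$

### B.2 Proof of Theorem 1

Take $\beta^*=0$. We bound Bayes risks, so we may fix the seed and assume that the protocol is deterministic. Both families below are indexed by $A\in[-a,a]^{r\times d}$, where $a=\delta/\sqrt d$ and $\delta\le1$. In both, the score of $\mathcal D_j$ is a matrix $S_j$ of the form in Lemma 8.

The data sets that produce a given transcript form a product set. The samples are therefore independent given $\Pi$. It follows that the score of $Y=(\Pi,\mathcal D_1)$ is $S_1+\sum_{j\ge2}\mathbb E(S_j\mid\Pi)$, and that these summands are orthogonal in $L^2$. Lemma 8 gives
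$$\operatorname{tr}I_Y(A)\lesssim rdJ,\qquad J=\min\{nb\min(m,Mp),\ nb+(nb+p)M/r\}. \tag{2}$$

**A heteroscedastic family.** Let $x=(1,u,g)$. Then $\Sigma=I$, and (C2) holds with $\upsilon=1$: by symmetry, the intercept may be replaced by a random sign when bounding $|v^{\mathsf T}x|$. Put $\psi(t)=(1-|t|)_+(1-3|t|)$ and
$$f_A(t\mid x)=f_0(t)+c_0b\,\psi(t/b)\sin(u^{\mathsf T}Ag/b). \tag{3}$$
The function $\psi$ is 4-Lipschitz, equals one at zero, and integrates to zero on each half-line. Thus, for small constants $c_0,b_0$ and all $b\le b_0$, this model belongs to $\mathcal P$, and $f_A$ is bounded below on $[-b,b]$. Its score satisfies Lemma 8 with
$$\chi=\mathbf 1(|\varepsilon|\le b),\qquad\omega=c_0\psi(\varepsilon/b)\cos(u^{\mathsf T}Ag/b)/f_A(\varepsilon\mid x).$$
Indeed, $\int\psi=0$ implies both that $\chi$ is independent of $x$ and that $\mathbb E(\omega\mid x,\chi)=0$.

By Gaussian integration by parts, the $(u,g)$ block of $H$ is
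$$T(A)=c_0b\,\mathbb E\{\sin(u^{\mathsf T}Ag/b)ug^{\mathsf T}\}=c_0\,\mathbb E\big\{e^{-\|A^{\mathsf T}u\|_2^2/(2b^2)}uu^{\mathsf T}\big\}A. \tag{4}$$
Take $b=2\delta\sqrt r$. Then $\|A\|_F\le b/2$ and $\|T(A)\|_F\le c_0\delta\sqrt r$. Since $\cos t\ge1-t^2/2$,
$$\operatorname{div}T=c_0r\,\mathbb E\{\cos(u^{\mathsf T}Ag/b)\|g\|_2^2\}\ge c_0r\Big\{d-\frac{(d+2)\|A\|_F^2}{2b^2}\Big\}\ge\frac{c_0rd}2 .$$

Let $\hat T$ be the corresponding block of $\hat H$, projected onto the Frobenius ball of radius $c_0\delta\sqrt r$. If $J\delta^2\lesssim p$, then (F1) and (2) give $\mathbb E\|\hat T-T\|_F^2\gtrsim r\delta^2$. Because $\|\hat T-T\|_F\le2c_0\delta\sqrt r$, this implies $\mathbb E\|\hat T-T\|_F\gtrsim\delta\sqrt r$. On the other hand, the block has $r$ rows, so
$$\|\hat T-T\|_F\lesssim\sqrt r\min\{1,\|\hat H-H\|_\Omega\}. \tag{5}$$
The risk is therefore at least $c\delta$ whenever $2\delta\sqrt r\le b_0$ and $J\delta^2\lesssim p$.

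Taking $r=1$ and $\delta=c\rho_1$ gives the lower bound $c\rho_1$.

Next take $r=\min(\lceil M\rceil,r_0)$ and $\delta=c\rho_2$, and suppose $\rho_2\sqrt r\le1$, so that $b\le b_0$.

- If $M\le r_0$, then $J\delta^2\lesssim n\delta^3\sqrt M+p\delta^2\lesssim p$.
- If $M>r_0$, then $J\delta^2\lesssim n\delta^3M/\sqrt p+M\delta^2\lesssim p$.

Either way the risk is at least $c\rho_2$. If instead $\rho_2\sqrt r>1$, then
$$\rho_2^2\le\rho_2^3\sqrt r\lesssim\min\{p/n,\ p^2/(nM)\}=\rho_3^2 .$$
It remains only to prove the lower bound $c\rho_3$.

**A homoscedastic family.** Let $r=r_0$, $x=(1,u,\tilde g)$ with $\tilde g=A^{\mathsf T}u+g$, and let $\varepsilon\sim f_0$ be independent of $x$. The whitened covariate is a rotation of $(1,u,g)$. Since $\|A\|_2\le\sqrt p$, the spectrum of $\Sigma$ lies in $[1/(4p),4p]$. So this model belongs to $\mathcal P$.

Lemma 8 applies with $\omega=\chi=b=1$, giving $J\lesssim n\max(1,M/p)$. Take $\delta=c\rho_3$ and $T(A)=A$. As above, $\mathbb E\|\hat T-A\|_F\gtrsim\delta\sqrt r$ for every estimator in the Frobenius ball of radius $\delta\sqrt r$.

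Let $e_0=\|\hat H-H\|_\Omega$. For unit $v,v'$, the vectors $(0,v,0)$ and $(0,-Av',v')$ are $\Sigma$-orthonormal. Since $H=f_0(0)\Sigma$,
$$\|\hat H_{u\tilde g}-\hat H_{uu}A\|_2\le e_0,\qquad\|\hat H_{uu}-f_0(0)I\|_2\le e_0 .$$
Let $\hat T$ be the projection of $\hat H_{uu}^{-1}\hat H_{u\tilde g}$ onto the ball, or zero if the inverse does not exist. Then (5) follows from the last display when $e_0\le f_0(0)/2$, and from the size of the ball otherwise. The risk is at least $c\rho_3$. ∎

### B.3 Proof of Theorem 2

Fix the seed. Use (3) with $r=r_0$, $\delta=K\eta_N$ and $b=C_3K\delta$, where $C_3$ is a large constant. The assumption on $m$ ensures that $b\le b_0$ and $nb\delta^2=C_3K^4p/m\le1$. Let $A$ have one nonzero row. Its index $\iota$ is uniform on $\{1,\dots,r\}$, and its value $v$ is independently uniform on $\{\pm\delta/\sqrt d\}^d$.

The subscript $0$ refers to $A=0$, and $S_j$ is the score there. The likelihood ratio of $\mathcal D_j$ is $\mathcal L_j=\prod_i(1+h_i)$, where
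$$h_i=c_0b\,\psi(\varepsilon_i/b)\sin(u_i^{\mathsf T}Ag_i/b)/f_0(\varepsilon_i),\qquad\mathbb E_0h_i=0,\qquad\mathbb E_0h_i^2\lesssim b\delta^2 .$$
Independence and the bound $|\sin t-t|\le|t|^3/6$ give
$$\mathbb E_0\Big(\mathcal L_j-1-\sum_ih_i\Big)^2=(1+\mathbb E_0h_1^2)^n-1-n\mathbb E_0h_1^2\lesssim(nb\delta^2)^2,$$
$$\mathbb E_0\Big\{\sum_ih_i-\operatorname{tr}(A^{\mathsf T}S_j)\Big\}^2\lesssim n\delta^6/b^3 .$$
Also, $\mathbb E_A\{\operatorname{tr}(A^{\mathsf T}U)\}^2=\delta^2\|U\|_F^2/(rd)$ for every fixed $U$.

Let $\Pi_j$ be the message of worker $j$. Bounding mutual information by the average $\chi^2$ divergence from its law at $A=0$, we obtain
$$I(A;\Pi_j)\le\mathbb E_A\mathbb E_0\{\mathbb E_0(\mathcal L_j-1\mid\Pi_j)\}^2\lesssim\frac{\delta^2}{p^2}\mathbb E_0\|\mathbb E_0(S_j\mid\Pi_j)\|_F^2+\frac{n\delta^6}{b^3}+(nb\delta^2)^2 .$$
Similarly, $I(A;\mathcal D_1)\lesssim nb\delta^2$. Given $A$, the messages and $\mathcal D_1$ are independent. Summing these bounds and applying Lemma 8 yields
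$$\frac{I(A;Y)}p\lesssim\frac{C_3K^4M}{mp}+\frac{K^2M}{mn\eta_N}+\frac1{C_3^3}+\frac{C_3^2K^8p}m .$$
Choose $C_3$ first, and then the constants in the theorem, so that $I(A;Y)\le d/8$.

The coordinates of $v$ are independent of each other and of $\iota$. Hence $\sum_lI(v_l;Y,\iota)\le d/8$. By Pinsker's inequality, a guess of the sign of $v_l$ from $(Y,\iota)$ errs with probability at least $1/2-\sqrt{I(v_l;Y,\iota)/2}$. The expected fraction of wrong signs is thus at least $1/4$.

By (4), $T(A)=c_0e^{-\delta^2/(2b^2)}A$. Guess the signs from row $\iota$ of the corresponding block of $\hat H$. If a fraction $s$ of them are wrong, then $\|\hat H-H\|_\Omega\gtrsim\delta\sqrt s\ge\delta s$. Taking expectations proves the theorem. ∎

### B.4 Proof of Theorem 3

**Whitening and precision.** The master takes $W$ to be a rounded inverse square root of its preliminary sample second-moment matrix. Since $n\ge C_0(p+L)$, Bernstein's inequality on a $1/4$-net gives $I/4\preceq W\Sigma W^{\mathsf T}\preceq4I$ with high probability. Condition on such a $W$. Then $\|A\|_\Omega\asymp\|WAW^{\mathsf T}\|_2$. With high probability, $\max_i\|z_i\|_2\le N$.

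Round $W$, each transmitted covariate, and each machine's contribution to a matrix average to multiples of $N^{-C}$, preserving symmetry. For large $C$, rounding these covariates and contributions changes every whitened matrix below by at most $\eta/N$ in operator norm. A chain of $O(L)$ products applied to a sign vector can then be computed exactly with $O(L^2)$ bits per entry.

Thus each transmitted vector costs $\tilde O(p)$ bits. Normalizations and the scalars $\zeta_\gamma$ are conveyed through the exact squared norms that define them. Weights are stored locally and are not rounded.

The protocol returns zero if a message would exceed its allotted length, or if $\|\hat H\|_2>N^2$. The second rule cannot increase the loss, and it bounds the loss by $CN^3$. Events of probability at most $N^{-4}$ can therefore be ignored.

**Bias.** By (C1),
$$|\mathbb E\{K_\eta(e)\mid x\}-f_{\varepsilon|x}(0)|\le l_0\{\eta+|x^{\mathsf T}(\beta-\beta^*)|\}.$$
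By Cauchy–Schwarz and (C2), the sum of the layer matrices is within $C(\eta+\|\beta-\beta^*\|_\Sigma)$ of $WHW^{\mathsf T}$. There are $O(L)$ layers, so it suffices to estimate each with expected error $\tilde O(\eta)$.

**Local averages and methods (a) and (b).** Lemma 9(i) covers the layers with $G\ge q$ and method (a). It also gives $\|\hat\Delta_\gamma-\Delta\|_2\lesssim L\eta$ for every group.

In method (b), let $P_\gamma$ project onto the coordinates assigned to group $\gamma$, and let $E_\gamma=\hat\Delta_\gamma-\Delta$ before rounding. The error $E=\sum_\gamma E_\gamma P_\gamma$ satisfies $EE^{\mathsf T}=\sum_\gamma E_\gamma P_\gamma E_\gamma$. Each group has $n''\gtrsim nq/G=p/(b\eta^2)$ observations. By (1),
$$\mathbb E(E_\gamma P_\gamma E_\gamma)\preceq\frac1{n''}\mathbb E(\xi^2\|P_\gamma z\|_2^2zz^{\mathsf T})\preceq C\eta^2\,\frac{\operatorname{rank}P_\gamma}p\,I .$$
Apply (F3) to the matrices $E_\gamma P_\gamma E_\gamma\mathbf 1(\|E_\gamma\|_2\le CL\eta)$. This gives expected error $\tilde O(\eta)$.

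**Method (c).** Condition on data satisfying Lemma 9, and use the idealized procedure of Lemma 10. Only the sign vectors remain random. The vector $w^*=(w^*(x_i))_i$ belongs to $\mathcal W$, and $F(w^*)\lesssim L\eta$. Moreover, $\|\mathcal A(w)-\Delta\|_2\le F(w)+CL\eta$ for all $w$. It suffices to prove that
$$\mathbb EF(\bar w_G)\le F(w^*)+\tilde O(\eta). \tag{6}$$

We need two estimates. First, $(|st|-\lambda)_+\le\{(s^2-\lambda)_++(t^2-\lambda)_+\}/2$. Since $b/G=\eta$, Lemma 9(ii) shows that for $w\in\mathcal W-\mathcal W$ and unit $v,v'$,
$$|v^{\mathsf T}\mathcal A(w)v'-\langle\phi(v,v'),w\rangle|\le CL\eta,\qquad\|\mathcal A(w)\|_2\le\lambda\|w\|+CL\eta. \tag{7}$$
Second, (F2) and $\Phi\ge\eta$ imply $\Phi(D+E)+\Phi(D-E)\le2\Phi(D)+2\kappa\|E\|_2^2/\eta$ for symmetric $E$. Bounding $\Phi(D-E)$ below by the tangent at $D$ gives
$$0\le\Phi(D+E)-\Phi(D)-\operatorname{tr}\{\nabla\Phi(D)E\}\le2\kappa\|E\|_2^2/\eta. \tag{8}$$

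Fix step $t$. Write $\alpha=\alpha_t\ge1/G$ and $d_t=w_{t+1}-w_t$. Let $\ell$ be the affine function obtained from $F$ by replacing each $\Phi$ with its tangent at the rounded matrix $D_\gamma$ actually used. Then $\ell\le F$. We have $\bar w_{t+1}-\tilde w_t=\alpha d_t$, and the rounding error is at most $\alpha\eta$. Hence (7) and (8) give
$$\begin{aligned}F(\bar w_{t+1})&\le\ell(\bar w_{t+1})+\frac{2\kappa\alpha^2}\eta(\lambda\|d_t\|+CL\eta)^2\\&\le(1-\alpha)F(\bar w_t)+\alpha\ell(w_{t+1})+\tfrac12\alpha^2\Lambda\|d_t\|^2+\alpha\tilde O(\eta).\end{aligned}\tag{9}$$

Let $\bar h_t$ be the mean of $h_t$ given the past. Lemma 10 and (7) give
$$\ell(w_{t+1})\le F(w^*)+\langle\bar h_t,w_{t+1}-w^*\rangle+CL\eta .$$
Clipping is the orthogonal projection onto $\mathcal W$, so
$$\langle h_t,w_{t+1}-w^*\rangle\le\alpha\Lambda\{\|w_t-w^*\|^2-\|w_{t+1}-w^*\|^2-\|d_t\|^2\}.$$
The term $\langle\bar h_t-h_t,w_t-w^*\rangle$ has mean zero, and
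$$\alpha\langle\bar h_t-h_t,d_t\rangle\le\frac{\|\bar h_t-h_t\|^2}{2\Lambda}+\tfrac12\alpha^2\Lambda\|d_t\|^2 .$$
The $G$ terms of $h_t$ are conditionally independent. Therefore $\mathbb E\|\bar h_t-h_t\|^2/\Lambda\lesssim\lambda^2/(G\Lambda)\lesssim\alpha\eta$.

Substitute these bounds into (9). The terms in $\|d_t\|^2$ cancel. Set $R_t=\mathbb E\|w_t-w^*\|^2$ and $Q_t=\mathbb EF(\bar w_t)-F(w^*)-\delta_0$, for a suitable $\delta_0=\tilde O(\eta)$ that does not depend on $t$. We obtain
$$Q_{t+1}\le(1-\alpha_t)Q_t+\alpha_t^2\Lambda(R_t-R_{t+1}).$$
After division by $\alpha_t^2$, these inequalities telescope. Thus
$$Q_G\le\alpha_{G-1}^2\Lambda\|w^*\|^2\le4\Lambda C_1^2b^2/G^2=\tilde O(\eta),$$
which proves (6).

**Communication.** For a layer with $G<q$, the selected load $\min\{n\eta,p/G,G\}$ is at most $k$.

- In method (a), each worker first reports a count. By (1) and a Chernoff bound, with high probability it then sends $\tilde O(1+n\eta)$ points, and the total is $\tilde O(qn\eta)$ points.
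- Method (b) uses $O(pq/G)$ vectors in total and $O(\lceil p/G\rceil)$ per worker.
- In method (c), each group member exchanges $\tilde O(G)$ vectors, and the groups work in parallel. Each reference worker exchanges a further $\tilde O(G^2)$ vectors and finally sends a matrix. Since $G^2\le p$ when this method is selected, that is $\tilde O(p)$ vectors. There are fewer than $pG^2/n\le q\eta$ reference workers, and none if $q\eta\le1$.

Summing over the layers gives the bit bound. If $n\ge p^2$, the master alone holds the reference sample. Splitting each vector into $\tilde O(1)$ messages of $p$ bits then gives the bound on rounds. ∎

### B.5 Proofs of Theorem 4 and Corollary 5

Theorem 1 gives the lower bound on $\mathcal R(M)$. For the upper bound, write $\rho=\rho(M)$ and take $q=\max\{1,\lfloor p/(n\rho^3)\rfloor\}$. Then $\eta\le2^{1/3}\rho$. If $q=1$, nothing is communicated. Otherwise $\eta\ge\rho$, and the three terms of $\rho$ control the three costs in Theorem 3.

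- From $\eta\ge\rho_1$ we get $q\le\min(m,Mp)$.
- From $\eta\ge\rho_2$ we get $qk=\min\{q^2,q\sqrt p,p/\eta^2\}\le M$.
- If $q\eta>1$, then $\eta^2<p/n$. In that case $\eta\ge\rho_3$ gives $pq\eta=p^2/(n\eta^2)\le M$.

Thus $\tilde O(Mp)$ bits give risk $\tilde O\{\rho(M)\}$. The logarithmic factor in the budget can be moved into the risk, because $\rho(M/s)\le\sqrt s\,\rho(M)$ for $1\le s\le M$. If $M$ is smaller than that factor, take $q=1$ and use $\rho(1)\ge(p/n)^{1/3}$.

For the sandwich, estimate $\Sigma$ as one more layer, with $\xi\equiv1$ and the largest $G$. This layer satisfies (1). Since $\underline f\Sigma\preceq H\preceq\bar f\Sigma$, the plug-in estimator has loss at most $C(\|\hat H-H\|_\Omega+\|\hat\Sigma-\Sigma\|_\Omega)$.

Conversely, $H=V^{-1/2}$ in the first family of Section B.2, where the spectrum of $V$ is bounded above and away from zero. In the second family, $H=V^{-1}/f_0(0)$. Apply the respective map to the symmetrized $\hat V$, returning zero if it is not positive definite. This gives an estimator of $H$ whose truncated loss is at most a constant times the loss of $\hat V$. Both lower bounds transfer.

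For Corollary 5, apply Theorem 3 with $q=m$, noting that $n\eta_N=(n^2p/m)^{1/3}\ge1$. For the converse, Theorem 1 gives $\rho_2\lesssim K\eta_N$. According to which term attains the minimum in $\rho_2$, this forces $M\gtrsim m^2/K^6$, $M\gtrsim m\sqrt p/K^3$ or $M\gtrsim mn\eta_N/K^2$. ∎

## Appendix C. Proof of Auxiliary Lemmas

### C.1 Proof of Lemma 8

The summands of $S_j$ are independent and centered, which gives the second-moment bound.

Let $\mathcal E_j$ be the event that machine $j$ writes at least one bit. This event is determined by the other samples, so it is independent of $\mathcal D_j$. Also $\sum_j\mathbb P(\mathcal E_j)\le\min(m,Mp)$. A transcript outside $\mathcal E_j$ leaves the law of $\mathcal D_j$ unchanged. Hence every centered function $Z_j$ of $\mathcal D_j$ satisfies
$$\mathbb E\|\mathbb E(Z_j\mid\Pi)\|_F^2\le\mathbb P(\mathcal E_j)\,\mathbb E\|Z_j\|_F^2. \tag{10}$$
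Taking $Z_j=S_j$ proves the first bound in the minimum.

For the second, put $B_j=\|\sum_i\chi_iu_iu_i^{\mathsf T}\|_2$. Given $(u_i,\chi_i)_i$, the variables $\omega_iu_i^{\mathsf T}Ug_i$ are independent, centered and bounded in absolute value by $C\chi_i|u_i^{\mathsf T}Ug_i|$. Therefore
$$\mathbb E\big[\exp\{\operatorname{tr}(U^{\mathsf T}S_j)\}\mid(u_i,\chi_i)_i\big]\le\exp(CB_j\|U\|_F^2). \tag{11}$$
For unit $v$ we have $\mathbb E\exp\{(v^{\mathsf T}u)^2/4\}\le\sqrt2$, so $\mathbb E\exp\{\sum_i\chi_i(v^{\mathsf T}u_i)^2/4\}\le e^{Cnb}$. A $1/4$-net gives $\mathbb P\{B_j>C(nb+r)+8t\}\le e^{-t}$. With $B=C'(nb+p)$ and $C'$ large, it follows that $\mathbb E\{B_j\mathbf 1(B_j>B)\}\lesssim Be^{-p}$.

Split $S_j$ into $S_j'=S_j\mathbf 1(B_j\le B)$ and $S_j''=S_j-S_j'$. Both are centered. By (11) and the Donsker–Varadhan inequality, for every $U$ and every transcript,
$$\operatorname{tr}\{U^{\mathsf T}\mathbb E(S_j'\mid\Pi)\}\le\mathrm{KL}(P_{\mathcal D_j\mid\Pi}\,\|\,P_{\mathcal D_j})+CB\|U\|_F^2 .$$
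Optimizing over $U$ and averaging gives $\mathbb E\|\mathbb E(S_j'\mid\Pi)\|_F^2\lesssim B\,I(\mathcal D_j;\Pi)$. The samples are independent, so $\sum_jI(\mathcal D_j;\Pi)\le Mp\log2$.

Finally,
$$\mathbb E\|S_j''\|_F^2\lesssim rd\,\mathbb E\{B_j\mathbf 1(B_j>B)\}\lesssim B .$$
By (10), these terms also contribute $O(BMp)$ in total. ∎

### C.2 Proof of Lemma 9

For unit $v$ and integers $l\ge2$, (1) and (C2) give
$$\mathbb E|\xi(v^{\mathsf T}z)^2|^l\le l!\,C^lb^{1-l},\qquad\mathbb E|w^*(x)(v^{\mathsf T}z)^2|^l\le l!\,(Cb)^l .$$
Bernstein's inequality and a $1/4$-net bound the two matrix deviations by constant multiples of
$$\sqrt{\frac{pL}{n'b}}+\frac{pL}{n'b}\qquad\text{and}\qquad b\Big(\sqrt{\frac{pL}{n'}}+\frac{pL}{n'}\Big).$$
Under the respective sample-size conditions, both are $O(L\eta)$.

The variable $\{(v^{\mathsf T}z)^2-\lambda\}_+$ has bounded sub-exponential norm and mean at most $1/N\le1/G$. By Bernstein's inequality, its average is $O(L/G)$ simultaneously on an $N^{-3}$-net of the sphere. When $\max_i\|z_i\|_2\le N$, the average is $2N^2$-Lipschitz in $v$. The bound therefore extends to the whole sphere. ∎

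### C.3 Proof of Lemma 10

Put $\sigma=\eta^\kappa+\operatorname{tr}D^\kappa$ and $\mu=1-1/\kappa$, so that $\nabla\Phi(D)=\sigma^{-\mu}D^{\kappa-1}$. For a uniform sign vector $s$ and a positive semidefinite matrix $B$, the variable $s^{\mathsf T}Bs$ has mean $\operatorname{tr}B$ and variance at most $2(\operatorname{tr}B)^2$.

Let $X$ be the average of 800 independent copies of $\eta^\kappa+\|D^\nu s\|_2^2$. It has mean $\sigma$ and variance at most $\sigma^2/400$. The median $\hat\sigma$ of $O(L)$ copies of $X$ lies in $[0.9\sigma,1.1\sigma]$ with high probability. The idealized procedure replaces $\hat\sigma$ by $\sigma$ when this fails. Condition on $\hat\sigma$.

Take fresh copies $X_1,\dots,X_J$ with $J=\lceil CL\rceil$, put $Y_i=X_i/\hat\sigma-1$, and define
$$Z=\hat\sigma^{-\mu}\sum_{j=0}^J\binom{-\mu}jY_1\cdots Y_j .$$
The coefficients have absolute value at most one, and $\mathbb EY_i^2\le1/4$. The binomial series and Minkowski's inequality give $|\sigma^\mu\mathbb EZ-1|\le1/N$ and $\mathbb EZ^2\lesssim\sigma^{-2\mu}$.

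With one more independent sign vector $s$, define the output by
$$\zeta vv'^{\mathsf T}=Z\,(D^\nu s)(D^{\nu-1}s)^{\mathsf T},$$
taking $\zeta=0$ if the right side vanishes. Its mean is $(\mathbb EZ)D^{\kappa-1}$, as required. By Cauchy–Schwarz and Hölder's inequality,
$$\mathbb E\zeta^2\le3\,\mathbb EZ^2\,\operatorname{tr}D^\kappa\,\operatorname{tr}D^{\kappa-2}\lesssim\sigma^{-2\mu}\cdot\sigma\cdot p^{2/\kappa}\sigma^{1-2/\kappa}\le2 .\qquad∎$$
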